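# Bayes algorithms need one weight per disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winnow learns monotone disjunctions of $k$ out of $n$ attributes with $n$ weights and $O(k\log n)$ mistakes. Several of its relatives can be derived from Bayesian models whose posterior collapses to $n$ weights, but their mistake bounds are proven only after Bayes' rule is switched off on correctly predicted trials. We ask whether a better model could make this modification unnecessary, and show that it cannot. Under a mild condition on the encoding, a Bayes algorithm with mistake bound $M$ needs at least $\binom{n-M-1}{k}$ weights, even if the weights have unlimited precision and there is no noise. The bound holds for algorithms that add up a fixed statistic of the examples, and a new algorithm shows that it is asymptotically exact for this class. We also bound the memory of every algorithm, randomized or not, whose predictions ignore the order of past examples. For fixed $k$, such an algorithm needs $\Omega(n^k)$ bits to improve on the trivial bound of $n$ mistakes by any constant factor.

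*Keywords:* On-line learning; Bayes algorithm; Mistake bounds; Sufficient statistics; Memory lower bounds

## 1. Introduction

We study the on-line learning of monotone disjunctions that contain $k$ of $n$ Boolean attributes. In each trial the learner receives an instance, predicts its label, and then sees the true label. Its performance is measured by the number of wrong predictions on the worst sequence of examples.

Helmbold, Panizza and Warmuth [9] distinguish *direct* algorithms, which keep a weight for each of the $\binom nk$ disjunctions, from *indirect* algorithms, which keep $O(n)$ weights. Weighted Majority [16] is direct, Winnow [14] is indirect, and both make $O(k\log n)$ mistakes on noise-free data. Weighted Majority can also be run as a Bayes algorithm. The authors of [9] sought a similar explanation for indirect algorithms, and constructed models in which the posterior is encoded by $n$ weights. These models yield the update and prediction rules of Normalized Winnow and of a related algorithm, `Bayes-BEG`.

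They point out that one discrepancy remains. A Bayes algorithm conditions on every example, whereas the mistake bounds are for the *mistake-driven* variants, which discard each correctly predicted example. The same modification is made in the earlier work of Littlestone and Mesterharm [15]. It could be a defect of the particular models that have been tried. Is there some other prior, likelihood and loss function for which the unmodified Bayes algorithm is indirect and has a good mistake bound? If $O(n)$ weights are too few, how many are needed?

We show that essentially one weight per disjunction is needed. A Bayes algorithm with mistake bound $M$ must use at least $\binom{n-M-1}{k}$ weights. If $k^2\log n=o(n)$, matching Winnow therefore takes $(1-o(1))\binom nk$ weights. With $O(n)$ weights, a Bayes algorithm can be forced to make $n-O(\sqrt n)$ mistakes on disjunctions of just two attributes. The model need not be related to disjunctions, and the algorithm need not predict with a disjunction or a linear threshold function.

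The cause is that Bayes updates commute. To isolate this property we prove a second lower bound, which counts bits instead of weights and assumes only that predictions are independent of the order of past examples. For fixed $k$, any such algorithm with $o(n^k)$ bits makes $(1-o(1))n$ expected mistakes on some noise-free sequence of polynomial length. Winnow can be run with $O(n\log\log n)$ bits, so its dependence on the order is essential to its efficiency.

The closest earlier lower bound for disjunctions is due to Kivinen, Warmuth and Auer [11]. They force linearly many mistakes from Perceptron-like algorithms, which may be mistake-driven but must update a linear threshold function in the direction of the instance. Our bounds allow arbitrary features of the examples and nonlinear predictions. Foster, Rakhlin and Sridharan [6] design on-line algorithms from additive statistics, but their statistics may depend on the learner's own predictions. Our results show that this dependence cannot in general be removed. Lee and Toner [12] characterize order-invariant gradient learners in terms of exponential families, without relating the dimension to a mistake bound.

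Lower bounds are also known for the state needed to reproduce a specified regression method [10], and to merge or delete training data while retaining a specified output [3, 8]. Unordered and sequential computation are compared for streaming problems in [5]. In our setting no particular output is required, and the learner may spend its mistakes as it likes. We know of no earlier superlinear lower bound on the weights or memory of order-invariant learners of disjunctions.

The next two sections define the algorithms under study and relate them to Bayesian models. Section 4 gives the lower bound on the number of weights and a matching algorithm. Section 5 treats general order-invariant algorithms.

## 2. An overview of tally algorithms

We identify both instances and monotone disjunctions with subsets of $[n]=\{1,\dots,n\}$. Thus $d(x)=1$ if $d\cap x\ne\emptyset$, and $d(x)=0$ otherwise. We write $P+u$ for $P\cup\{u\}$ and $P-u$ for $P\setminus\{u\}$, and set $\binom ak=0$ when $a<k$.

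Fix $1\le k\le n$. A sequence of examples $(x_t,y_t)$ is *consistent* if some disjunction of size exactly $k$ labels it correctly. An algorithm has *mistake bound* $M$ if it makes at most $M$ mistakes on every consistent sequence. Our lower bounds carry over to disjunctions of size at most $k$.

Two algorithms serve as benchmarks. The elimination algorithm predicts 1 whenever the instance contains an attribute not yet seen in a negative example, and has mistake bound $n-k$. The Halving algorithm takes a majority vote of the disjunctions that have not erred, and has mistake bound
$$\lambda=\left\lfloor\log_2\binom nk\right\rfloor .$$

A *tally algorithm with $W$ weights* is specified by a vector $v(x,y)\in\mathbb R^W$ for each example and a prediction rule $h:\mathbb R^W\times2^{[n]}\to\{0,1\}$. It starts from $w_1=0$, predicts $h(w_t,x_t)$, and sets
$$w_{t+1}=w_t+v(x_t,y_t)$$
in every trial. Multiplicative updates by fixed positive factors take this form after taking logarithms. We require at least one of the following conditions.

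**T1** All vectors $v(x,y)$ have integer components. The rule $h$ is arbitrary.

**T2** There is a finite $D$ such that, for each $x$, every line in $\mathbb R^W$ can be partitioned into at most $D$ intervals (possibly single points) on which $h(\cdot,x)$ is constant. The vectors $v(x,y)$ are arbitrary.

Neither the size of the integers nor the value of $D$ will enter our bounds. Some condition of this kind is needed for a count of weights to be meaningful. If the $v(x,y)$ are real numbers that are linearly independent over $\mathbb Q$, a single weight determines the multiset of past examples, and an unrestricted $h$ can simulate Halving.

## 3. Bayes algorithms and their weights

A Bayesian model consists of a parameter set $\Theta$, a prior $\pi$, and likelihoods $p_\theta(x,y)$. Examples are independent given $\theta$, so the posterior after a sequence $S$ is
$$P(\theta\mid S)\propto\pi(\theta)\prod_t p_\theta(x_t,y_t). \tag{3.1}$$
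We do not require the likelihoods to sum to one. This admits the vector-label models of [9], in which only two of the possible labels are ever observed. For any loss function, the Bayes prediction on $x$ is determined by the sign of the posterior mean of some function $\gamma(\theta,x)$. Ties are broken by a fixed rule, which may depend on $x$.

Suppose first that the model has $W$ integer-valued additive sufficient statistics. Then its Bayes algorithm satisfies T1, whatever the prior. For example, Naive Bayes and the always-update algorithms of [9] are functions of at most $2n+2$ counts.

Now suppose that $\Theta$ is finite, of any size, and that the prior and likelihoods are arbitrary positive reals. We say that the posterior is *encoded with $W$ weights* if all the distributions (3.1) lie in the image of one map from a subset of $\mathbb R^W$ that is first-order definable from real constants, $+$, $\times$, $<$ and $\exp$. This allows any finite formula involving arithmetic, exponentials, logarithms and case distinctions. An example is the encoding $P(d\mid S)=\prod_{i\in d}w_i\prod_{i\notin d}(1-w_i)$ of [9].

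**Lemma 1.** *If the posterior of such a finite model is encoded with $W$ weights, then its Bayes algorithm makes the same predictions as a tally algorithm that has at most $W$ weights and satisfies T2.*

The proof is given in Appendix A. In both situations, then, it suffices to prove a lower bound for tally algorithms.

## 4. The tradeoff between weights and mistakes

An algorithm with a finite mistake bound must eventually predict 1 on an instance that keeps arriving with label 1. If it has few weights, other positive examples can imitate the effect of these repetitions. The algorithm can then be made to predict 1 on an instance whose true label is 0. We first make this precise, and then show how to repeat it many times against one target.

### 4.1. Forcing a single mistake

Fix a tally algorithm and one of the conditions T1, T2 that it satisfies. For a set $E$ of instances, let
$$L(E)=\operatorname{span}\{v(e,1):e\in E\}.$$
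Under T2 put $\Delta=1$. Under T1 choose a positive integer $\Delta$ such that, whenever $v(x,1)\in L(E)$, the vector $\Delta v(x,1)$ is an integer combination of the $v(e,1)$ with $e\in E$. This is possible because the coefficients can be taken rational and there are finitely many pairs $(x,E)$. Call a sequence *rounded* if each positive example occurs in it a multiple of $\Delta$ times.

**Lemma 2.** *Suppose the algorithm has a finite mistake bound. Let $d$ be a disjunction of size $k$, $E$ a set of instances, $x$ an instance, and $S$ a rounded sequence, such that*

1. *$d$ takes the value 1 on $E\cup\{x\}$ and the value 0 on all negative examples of $S$;*
2. *$L(E)$ contains $v(x,1)$ and the vectors of all positive examples of $S$.*

*Then $S$ can be extended, by positive examples with instances in $E$, to a rounded sequence after which the algorithm predicts 1 on $x$.*

Note that $d$ need not agree with the positive examples of $S$.

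**Proof.** Let $M$ be the mistake bound, and let $\nu$ be the sum of the vectors of the negative examples of $S$. For $z\in\mathbb R^E$ define
$$g(z)=h\Big(\nu+\sum_{e\in E}z_e\,v(e,1),\ x\Big).$$
Write the sum of the vectors of the positive examples of $S$ as $\sum_e a_ev(e,1)$, and write $\Delta^2v(x,1)=\sum_ec_ev(e,1)$. Under T1 we choose $a\in\mathbb Z^E$ and $c\in\Delta\mathbb Z^E$.

Let $z$ be uniform on $\Delta\cdot\{T,\dots,2T-1\}^E$. We claim that for each fixed integer $s$,
$$\mathbb E\,g(z+\lfloor a\rfloor+sc)-\mathbb E\,g(z+a)\longrightarrow0\qquad(T\to\infty), \tag{4.1}$$
where the floor is taken componentwise.

Under T1 the two arguments differ by the fixed vector $sc\in\Delta\mathbb Z^E$, so the total variation distance between their distributions tends to zero.

Under T2, pass from one argument to the other one coordinate at a time. With the other coordinates fixed, $g$ has fewer than $D$ breakpoints in the remaining coordinate. A shift of length $\sigma$ changes its value only if the closed interval traversed contains a breakpoint. This happens for at most $D(\sigma+1)$ of the $T$ values of that coordinate of $z$. This proves (4.1).

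For large $T$, consider the following auxiliary sequence: the negative examples of $S$, then $z_e+\lfloor a_e\rfloor\ge0$ copies of $(e,1)$ for each $e\in E$, and finally $(M+1)\Delta^2$ copies of $(x,1)$. It is labeled correctly by $d$. After $s\Delta^2$ of the final copies, the prediction on $x$ is $g(z+\lfloor a\rfloor+sc)$. The predictions for $s=0,\dots,M$ cannot all be wrong, so
$$\sum_{s=0}^M g(z+\lfloor a\rfloor+sc)\ge1 .$$
Taking expectations and using (4.1), we get $\mathbb E\,g(z+a)>0$ for large $T$. Choose $z$ with $g(z+a)=1$, and append $z_e$ copies of $(e,1)$ to $S$ for each $e\in E$. □

### 4.2. The lower bound

To apply Lemma 2 repeatedly, we need many disjunctions with sets of positive examples that span the same space. That space must also contain $v(x,1)$ for instances $x$ on which the true target is 0. The following exchange lemma provides both properties.

**Lemma 3.** *Let $U$ be a set of size $m$. For each $P\subseteq U$ let $L_P$ be a subspace of $\mathbb R^W$, with $L_Q\subseteq L_P$ whenever $P\subseteq Q$. Put $\rho=\dim L_\emptyset-\dim L_U$, and suppose $m\ge\rho+2$. Then there are disjoint sets $P,G\subseteq U$ and elements $p\in P$, $u_1\in G$ such that $|G|\ge m-\rho-1$ and*
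$$L_{P+u}=L_P\quad\text{for all }u\in G,\qquad L_{P-p+u_1}=L_P. \tag{4.2}$$

**Proof.** Let $\varphi(P)=|P|+\dim L_P$. Let $\varphi_0$ be the minimum of $\varphi$, and let $P_0$ be a minimizer that is maximal under inclusion. Every proper superset of $P_0$ has $\varphi\ge\varphi_0+1$. Since $\varphi_0\le\dim L_\emptyset$, every set with $\varphi\le\varphi_0+1$ has at most $\rho+1<m$ elements.

Choose any $p_1\notin P_0$ and put $P_1=P_0+p_1$. Then $\varphi(P_1)=\varphi_0+1$ and $L_{P_1}=L_{P_0}$. As long as some element $p_{i+1}$ satisfies $L_{P_i+p_{i+1}}\ne L_{P_i}$, put $P_{i+1}=P_i+p_{i+1}$. Such a step cannot increase $\varphi$, and cannot take it below $\varphi_0+1$. Hence it lowers the dimension by exactly one. Let $P_s$ be the last set obtained, and put $G=U\setminus P_s$. Then $|G|\ge m-\rho-1\ge1$.

Let $i\ge1$ be the least index such that $L_{P_i+u}=L_{P_i}$ for all $u\in G$. It exists because $s$ has this property. Put $P=P_i$ and $p=p_i$. For every $u\in G$,
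$$L_P=L_{P+u}\subseteq L_{P-p+u}\subseteq L_{P_{i-1}}. \tag{4.3}$$
If $i=1$, the two ends of (4.3) coincide, and any $u_1\in G$ will do. If $i>1$, the minimality of $i$ gives $u_1\in G$ for which the last inclusion is strict. The two ends differ by one dimension, so the first inclusion is then an equality. □

**Theorem 1.** *Every tally algorithm with $W$ weights and integer mistake bound $M$ satisfies*
$$W\ \ge\ \binom{n-M-1}{k}. \tag{4.4}$$
*In fact, the vectors $v(x,1)$ alone span a space of at least this dimension.*

**Proof.** List the $(k-1)$-subsets $K$ of $[n]$ in order of nonincreasing $\max K$, where $\max\emptyset=0$. Let $U_K=\{i\in[n]:i>\max K\}$. The *block* of $K$ consists of the instances
$$x(K,J)=([\max K]\setminus K)\cup J,\qquad J\subseteq U_K .$$
For $u\in U_K$, the disjunction $K+u$ takes the value 1 on $x(K,J)$ exactly when $u\in J$. It also takes the value 1 on every instance of an earlier block $K'$, because $K\subseteq[\max K']$ and $K\not\subseteq K'$.

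Fix $K$, and let $B$ be the union of the earlier blocks. For $P\subseteq U_K$ define
$$E_P=B\cup\{x(K,J):P\subseteq J\subseteq U_K\},\qquad L_P=L(E_P).$$
Let $\rho_K=\dim L_\emptyset-\dim L(B)$ be the dimension added by the block of $K$. We claim that
$$\rho_K\ge|U_K|-M-1. \tag{4.5}$$

Suppose not. Since $\dim L_\emptyset-\dim L_{U_K}\le\rho_K\le|U_K|-M-2$, Lemma 3 gives $P$, $p$, $G$ and $u_1$ with $|G|\ge M+1$. Extend $u_1$ to a list $u_1,\dots,u_{M+1}$ of distinct elements of $G$, and put
$$x_j=x\big(K,(P-p)\cup\{u_1,u_j\}\big).$$
By (4.2), $v(x_j,1)\in L_{P-p+u_1}=L_P$.

We build a sequence in $M+1$ stages, starting from the empty sequence. Before stage $j$ it is rounded, its positive instances lie in $E_P$, and its negative examples are $(x_1,0),\dots,(x_{j-1},0)$. In stage $j$ apply Lemma 2 with
$$d=K+u_j,\qquad E=E_{P+u_j},\qquad x=x_j .$$
The first hypothesis holds because $d$ is 1 on $E_{P+u_j}$ and on $x_j$, while $u_j\notin x_i$ for $i<j$. The second holds because $L(E)=L_{P+u_j}=L_P$. We can therefore append positive examples from $E\subseteq E_P$ after which the algorithm predicts 1 on $x_j$. We then append $(x_j,0)$, which causes a mistake.

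The disjunction $K+p$ is 1 on $E_P$ and 0 on every $x_j$. So the whole sequence is consistent and causes at least $M+1$ mistakes. This contradiction proves (4.5).

The numbers $\rho_K$ are nonnegative, and their sum is the dimension spanned by the vectors $v(x,1)$ of all the blocks. Moreover, $\max\{0,|U_K|-M-1\}$ counts the $k$-subsets of $[n-M-1]$ whose $k-1$ smallest elements form $K$. Summing over $K$ gives (4.4). □

**Corollary 1.** *Consider a Bayes algorithm of either kind described in Section 3, with $W\ge1$ weights and mistake bound $M$. Then*
$$W\ge\Big(1-\frac{k(M+1)}n\Big)\binom nk\qquad\text{and}\qquad M\ge n-1-kW^{1/k}.$$

**Proof.** Both statements are trivial if $n-M-1<k$. Otherwise apply (4.4). For the first, note that a random $k$-set meets a fixed set of $M+1$ attributes with probability at most $k(M+1)/n$. For the second, use $\binom ak\ge(a/k)^k$. □

Thus, for fixed $k\ge2$, no indirect Bayes algorithm improves on the leading term of the elimination algorithm's bound.

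### 4.3. The Hybrid algorithm

For small $M$, Theorem 1 is asymptotically matched by the direct Bayes algorithm. We next give a tally algorithm that also matches it for larger $M$. It uses Halving on small instances and elimination on large ones.

Fix $k\le r\le n$, and call $x$ *small* if $|x|\le r-k$. We record small positive examples by a polynomial device from extremal set theory (compare Blokhuis [2]). For small $x$ let
$$Q_x(t_1,\dots,t_k)=\prod_{j=1}^k\prod_{i\in x}(t_j-i).$$
This polynomial is symmetric and has degree at most $r-k$ in each variable. Such polynomials form a space of dimension $\binom rk$. We evaluate them at a $k$-set $d$ by substituting its elements. The algorithm is shown in Fig. 1.

> **Hybrid**
>
> **Input:** An integer $r$ with $k\le r\le n$, and reals $\alpha_x$, one for each small $x$, that are linearly independent over $\mathbb Q$.
>
> **Initialization:** Set the polynomial $Q$ and the counters $c_1,\dots,c_n$ to zero.
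>
> **Prediction Rule:** Let $F=\{i:c_i\ne0\}$ and $\mathcal V=\{d:|d|=k,\ d\cap F=\emptyset,\ Q(d)=0\}$. If $x_t$ is small, predict by a majority vote of $\mathcal V$, with ties going to 0. Otherwise predict 1 if and only if $x_t\not\subseteq F$.
>
> **Update Function:** If $y_t=0$, increment $c_i$ for all $i\in x_t$. If $y_t=1$ and $x_t$ is small, add $\alpha_{x_t}Q_{x_t}$ to $Q$.
>
> **Update Policy:** Apply the update function after every trial.

Fig. 1. The Hybrid algorithm.

**Theorem 2.** *Hybrid is a tally algorithm with $n+\binom rk$ weights and mistake bound $n-r+\lambda$.*

**Proof.** The weights are the counters and the coordinates of $Q$. The prediction on a given instance depends only on which of finitely many linear functions of the weights vanish. On a line, each of these vanishes everywhere or at no more than one point, so T2 holds.

The integer $Q_x(d)$ is zero exactly when $d$ meets $x$. By the independence of the $\alpha_x$, we have $Q(d)=0$ exactly when $d$ meets every small positive instance seen so far. Hence $\mathcal V$ consists of the disjunctions that agree with all negative examples and all small positive examples. It contains the target and never grows. Each mistake on a small instance removes at least half of it, so there are at most $\lambda$ such mistakes.

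The set $F$ is disjoint from the target. A mistake on a large instance therefore has label 0 and enlarges $F$. After the first such mistake $|F|\ge r-k+1$, and always $|F|\le n-k$. So there are at most $n-r$ of these mistakes. □

Let $W^*(M)$ be the least number of weights of a tally algorithm with mistake bound $M$. For $\lambda\le M\le n-k$, Theorems 1 and 2 give
$$\binom{n-M-1}{k}\ \le\ W^*(M)\ \le\ n+\binom{n-M+\lambda}{k}.$$
In particular, if $k\ge2$ is fixed, $M\ge\lambda$, and $(n-M)/n^{1/k}\to\infty$, then
$$W^*(M)=(1+o(1))\binom{n-M}{k}.$$

## 5. Order-invariant algorithms

Theorem 1 does not cover algorithms that summarize the examples by hashing or by taking maxima, and the sequences in its proof may be very long. We now remove both limitations, measuring memory in bits.

A deterministic algorithm is *order-invariant* if its prediction $H(S,x)$ depends on the past sequence $S$ only through the multiset of its examples. By (3.1), this includes the Bayes algorithm of every model, finite or not. Writing $+$ for the sum of multisets, define
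$$S\equiv S'\quad\text{if}\quad H(S+C,x)=H(S'+C,x)\ \text{ for all multisets }C\text{ and instances }x.$$
This equivalence is preserved when the same multiset is added to both sides.

The algorithm *uses $b$ bits up to trial $\ell$* if the sequences of length at most $\ell$ fall into at most $2^b$ equivalence classes. This holds whenever its entire memory, including any clock, fits in $b$ bits on those sequences.

A *randomized* order-invariant algorithm is a distribution over such deterministic algorithms, so its random seed is stored for free. Algorithms that toss a coin whose bias depends only on the multiset and the instance are also covered. Comparing the bias with a single uniform threshold, drawn in advance, gives the same expected number of mistakes on each sequence.

**Theorem 3.** *Let $q\ge k-1$ and $a\ge1$ be integers with $q+a\le n$, and put $N=\binom q{k-1}$ and $\ell=648\,n^{3k+4}$. Suppose a randomized order-invariant algorithm uses $b$ bits up to trial $\ell$, and makes at most $M$ expected mistakes on every consistent sequence of length at most $\ell$. Then*
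$$M\ \ge\ (n-q-a)\left(1-\sqrt{\frac{8b}{aN}}\right)-1. \tag{5.1}$$

We may assume $b\le nN$ and $M<n$, since otherwise (5.1) is trivial. The adversary begins with a random multiset $Z$ of positive examples that depends on $aN$ hidden bits. Put
$$t=6n^2N,\qquad R=3n^2,\qquad T=6nRt,$$
so that $NtT=648\,n^7N^3\le\ell$. Let $U=[n]\setminus[q]$. In this section $K$ ranges over the $(k-1)$-subsets of $[q]$, and
$$x(K,J)=([q]\setminus K)\cup J\qquad(J\subseteq U).$$
Independently for each $K$, draw

- a uniform $a$-subset $B_K$ of $U$, and then a uniform subset $P_K$ of $B_K$;
- sets $J_{K,1},\dots,J_{K,t}$, independently and uniformly among the $a$-subsets of $U$ containing $P_K$;
- multiplicities $z_{K,1},\dots,z_{K,t}$, independently and uniformly from $\{0,\dots,T-1\}$.

Let $Z$ consist of $z_{K,i}$ copies of $(x(K,J_{K,i}),1)$ for every $K$ and $i$.

Next choose one $K$ uniformly, and choose $u\in B_K$ uniformly. Put $A=B_K-u$ and $\Gamma=(K,A,(B_{K'})_{K'\ne K})$. Given $\Gamma$, the element $u$ is uniform on $U\setminus A$. The event $u\in P_K$ has probability $1/2$ and is independent of $(\Gamma,u)$.

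Fix the algorithm's seed. Given $(\Gamma,u)$, define the following distributions on equivalence classes:

- $\mu^\Gamma$ is the distribution of the class of $Z$, conditioned on $u\notin P_K$;
- $\mu^\Gamma_{u,s}$ is the distribution of the class of $Z+s\cdot(x(K,A+u),1)$, conditioned on $u\in P_K$.

The first does not depend on $u$. Indeed, under its conditioning $P_K$ is a uniform subset of $A$, and $Z$ depends on $B_K$ only through $P_K$.

The next two lemmas say that the algorithm can tell neither whether $u\in P_K$ nor whether the extra copies were presented. Their proofs are given in Appendix B. Expectations are over $(\Gamma,u)$, and TV denotes total variation distance.

**Lemma 4.** $\mathbb E\,\mathrm{TV}(\mu^\Gamma_{u,0},\mu^\Gamma)\le\delta$, *where* $\delta=\sqrt{2b/(aN)}$.

**Lemma 5.** *For $0\le s<R$, we have* $\mathbb E\,\mathrm{TV}(\mu^\Gamma_{u,s},\mu^\Gamma_{u,0})\le2/(3n)$.

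**Proof of Theorem 3.** Draw $\Gamma$ and a uniform ordering $u_1,\dots,u_r$ of $U\setminus A$, where $r=n-q-a+1$. Each pair $(\Gamma,u_j)$ is distributed as $(\Gamma,u)$. Put $x_j=x(K,A+u_j)$, and let $C_j$ be the sequence $(x_1,0),\dots,(x_{j-1},0)$.

Draw $Z_0$ from the distribution of $Z$ given $\Gamma$ and $u\notin P_K$. For $j\ge1$, draw $Z_j$ from its distribution given $\Gamma$, $u=u_j$ and $u\in P_K$. Let $S_j$ consist of $Z_j$ in any order, followed by $C_j$ and then $R$ copies of $(x_j,1)$.

The disjunction $K+u_j$ labels $S_j$ correctly. The set $K$ meets every $x(K',J)$ with $K'\ne K$, all other positive instances contain $u_j$, and the negative instances avoid $K+u_j$. The length of $S_j$ is at most $Nt(T-1)+n+R\le NtT\le\ell$. As $S_j$ is independent of the seed, the expected number of mistakes on it is at most $M$.

Let $p_j=\Pr[H(Z_0+C_j,x_j)=1]$, where the probability includes the seed. Once the seed, $\Gamma$ and the ordering are fixed, $H(\,\cdot+C_j,x_j)$ is a function of the equivalence class of its argument. By Lemmas 4 and 5, in each of the last $R$ trials of $S_j$ the algorithm predicts 1 with probability at most $p_j+\delta+2/(3n)$. Therefore
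$$R\Big(1-p_j-\delta-\frac2{3n}\Big)\le M<n,$$
which gives $p_j\ge1-\delta-1/n$.

Now consider $S_r$. For $j<r$, the algorithm errs on $(x_j,0)$ when $H(Z_r+C_j,x_j)=1$. By Lemma 4 this has probability at least $p_j-\delta$. Summing over $j<r$, we obtain
$$M\ge(r-1)(1-2\delta-1/n)\ge(r-1)(1-2\delta)-1,$$
which is (5.1). □

**Corollary 2.** *For algorithms as in Theorem 3, the following hold.*

1. *If $k$ is fixed and $b=o(n^k)$, then $M\ge(1-o(1))n$.*
2. *For every $k\le n/4$, if $b\le\frac1{512}\binom nk$, then $M\ge\frac n{16k}-1$.*

**Proof.** For the first part take $q=a=\lfloor\varepsilon n\rfloor$, with $\varepsilon>0$ an arbitrarily small constant. Then $aN=\Theta(n^k)$, and (5.1) gives $M\ge(1-2\varepsilon-o(1))n$.

For the second take $a=\lfloor n/(4k)\rfloor\ge n/(8k)$ and $q=n-2a$. Then
$$N\ge\Big(1-\frac{2a(k-1)}n\Big)\binom n{k-1}\ge\frac k{2n}\binom nk .$$
Hence $aN\ge\frac1{16}\binom nk$, and (5.1) gives $M\ge a/2-1$. □

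The order of the memory bound is optimal, since Halving is order-invariant and uses $\binom nk$ bits. Without order-invariance, Littlestone's Winnow1, with promotion factor 2 and threshold $n/2$, makes at most $2k\log_2n+2$ mistakes [14]. Each of its weights is zero or a power of two between 1 and $n$, so it needs only $O(n\log\log n)$ bits.

## 6. Conclusions

The posterior over disjunctions can be collapsed to $O(n)$ weights, but no choice of model lets the resulting Bayes algorithm keep a Winnow-like mistake bound for small $k\ge2$. A mistake bound of $M$ costs at least $\binom{n-M-1}{k}$ weights, and for tally algorithms this is asymptotically the exact cost. For fixed $k$, any order-invariant algorithm with a sublinear mistake bound needs as many bits as Halving, up to a constant factor.

These results show that an efficient learner must depend on the order of its examples. The mistake-driven policy is one way to do so, and updates whose size depends on the current weights are another. We have not determined the best constant in Corollary 2, or whether the intermediate part of the tradeoff, attained by Hybrid, is also attained by a Bayes algorithm.

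## Appendix A. Proof of Lemma 1

Fix $\theta_0\in\Theta$. For an example $e$, let $\psi(e)\in\mathbb R^\Theta$ have components $\psi_\theta(e)=\ln(p_\theta(e)/p_{\theta_0}(e))$. Choose examples $e_1,\dots,e_\rho$ whose vectors form a basis of the span of all the $\psi(e)$. Let $v(e)\in\mathbb R^\rho$ be the coordinates of $\psi(e)$ in this basis. For $w\in\mathbb R^\rho$ define a distribution $\Phi(w)$ on $\Theta$ by
$$\Phi(w)(\theta)\propto\pi(\theta)\exp\Big(\sum_iw_i\psi_\theta(e_i)\Big).$$

The posterior after any sequence is $\Phi(w)$, where $w$ is the sum of the vectors $v(e)$ over the sequence. The prediction on $x$ is determined by the sign of
$$\sum_\theta\gamma(\theta,x)\,\pi(\theta)\exp\Big(\sum_iw_i\psi_\theta(e_i)\Big).$$
On a line this is a real exponential sum with at most $|\Theta|$ terms, which vanishes identically or has fewer than $|\Theta|$ zeros. We thus have a tally algorithm with $\rho$ weights that satisfies T2 with $D=2|\Theta|$.

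It remains to show that $\rho\le W$. The real exponential field is o-minimal [17], so its definable sets have a dimension with the following properties [4, Chapter 4].

- The space $\mathbb R^W$ has dimension $W$.
- Dimension is preserved by definable bijections, and is not increased by taking definable subsets or images.
- If $Y\subseteq\mathbb R^\rho$ is definable, so is the set $Y'$ of points of $\mathbb R^{\rho-1}$ over which $Y$ has an infinite fiber. If $Y'$ is nonempty, then $\dim Y\ge\dim Y'+1$.

By the last property and induction, a definable subset of $\mathbb R^\rho$ containing $\mathbb N^\rho$ has dimension $\rho$.

Let $Y$ be the set of $w$ for which $\Phi(w)$ lies in the image of the encoding. It is definable and contains $\mathbb N^\rho$, so $\dim Y=\rho$. The map $\Phi$ is injective, since the ratios $\Phi(w)(\theta)/\Phi(w)(\theta_0)$ determine $\sum_iw_i\psi(e_i)$. Hence $\rho=\dim\Phi(Y)\le W$. □

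## Appendix B. Details of the Proof of Theorem 3

The first proof is a standard information argument from communication complexity (see [1]). The second uses collisions between states and smoothing over a box of multiplicities. These ideas come from work on path-independent streaming automata by Ganguly [7] and by Li, Nguyen and Woodruff [13].

**Proof of Lemma 4.** Condition on all the sets $B_K$. The $aN$ indicators of the events $u\in P_K$, for all $K$ and $u\in B_K$, are independent fair bits. Their mutual informations with the class of $Z$ therefore sum to at most the entropy of that class. Since $|Z|\le\ell$, this entropy is at most $b\ln2\le b$ nats.

For one such bit, let $\tau$ be the total variation distance between the two conditional distributions of the class. The mutual information is the average relative entropy of these distributions from their equal mixture. Each is at distance $\tau/2$ from the mixture, so by Pinsker's inequality the information is at least $\tau^2/2$. Averaging over the bits and the conditioning gives $\mathbb E\,\tau^2\le2b/(aN)$. Jensen's inequality completes the proof. □

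**Proof of Lemma 5.** For the chosen $K$, put $X_0=x(K,B_K)$ and $X_i=x(K,J_{K,i})$ for $1\le i\le t$. Given $K$ and $P_K$, the set $B_K$ is uniform among the $a$-subsets of $U$ containing $P_K$. Thus $X_0,\dots,X_t$ are exchangeable.

For $I\subseteq\{0,\dots,t\}$, let $S(I)$ be the multiset of the examples $(X_i,1)$ with $i\in I$. Call an index $i$ *redundant* if $S(I)\equiv S(I')$ for some $I,I'$ with $i\in I\setminus I'$. Distinct sets of nonredundant indices give inequivalent multisets, each of size at most $t+1\le\ell$. So at most $b$ indices are nonredundant. By exchangeability, index 0 is nonredundant with probability at most $b/(t+1)$. Conditioned on $u\in P_K$, this probability is at most
$$2b/t\le1/(3n).$$

Now fix all random choices except $z=(z_{K,1},\dots,z_{K,t})$, and write $Z(z)$ for the resulting multiset. Suppose that index 0 is redundant, with witnesses $I$ and $I'$. Let $c\in\{-1,0,1\}^t$ be the indicator vector of $I'$ minus that of $I\setminus\{0\}$. If all components of $z$ are positive, then $Z(z)+(X_0,1)$ contains $S(I)$. Replacing this part by $S(I')$ gives
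$$Z(z)+(X_0,1)\equiv Z(z+c).$$
Iterating, we obtain
$$Z(z)+s\cdot(X_0,1)\equiv Z(z+sc)\qquad\text{for }z\in\{s,\dots,T-1-s\}^t .$$

The map $z\mapsto z+sc$ sends this inner box injectively into $\{0,\dots,T-1\}^t$, so it extends to a permutation of the full box. This permutation couples the classes of $Z+s\cdot(X_0,1)$ and $Z$ so that they differ with probability at most $2st/T\le1/(3n)$.

Finally, average over the fixed choices conditioned on $u\in P_K$, using the convexity of total variation. This conditioning does not change the distribution of $(\Gamma,u)$, and the two error terms add up to $2/(3n)$. □
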